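\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title[A short proof of generic PPT square]{A short proof that the PPT square conjecture holds generically for random induced states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\rho_1,\rho_2$ be random induced states on $\CC^d\otimes\CC^d$, each with distribution $\mu_{d^2,s}$, and let $\rho$ be obtained from them by entanglement swapping with the Bell projection. We show by diagonal dominance that, for $s\ge 3d^2$, the state $\rho$ is separable except with probability exponentially small in $d$. As the PPT threshold is $4d^2$, this gives the theorem of Collins, Yin and Zhong that $\rho$ is generically separable when $\rho_1,\rho_2$ are generically PPT entangled, and removes their assumption of independence. For independent states and $s/d\to c\in(0,\infty)$, we also give a short proof of their almost sure Marchenko--Pastur law for $ds(\rho-I/d^2)$.
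\end{abstract}

\maketitle

\section{Introduction}

In entanglement swapping, Charlie holds one half of a state shared with Alice and one half of a state shared with Bob. By measuring his two systems jointly, he may leave Alice and Bob entangled. States with positive partial transpose (PPT) can be entangled but cannot be distilled \cite{HHH}, so one expects them to be of little use for this task.

The PPT square conjecture, which goes back to B\"auml \cite{B} and Christandl (see \cite{CMW}), made this expectation precise: \emph{swapping two PPT states always leaves Alice and Bob with a separable state.} It is true for qutrits \cite{CYT,CMW}. A recent preprint of OpenAI \cite{O} gives a counterexample in local dimension ten; see \cite{CF} for longer chains of states.

For typical states the answer is positive. Collins, Yin and Zhong \cite[Theorem 4.4]{CYZ} considered two independent induced states on $\CC^d\otimes\CC^d$ with environment $\CC^s$. Their theorem says that if these states are PPT entangled with probability tending to one, then the swapped state is separable with probability tending to one. Their argument obtains limit laws from graphical Gaussian calculus and non-crossing partitions, approximates the swapped state by an induced state with environment $\CC^{s^2}$, and then adapts the convex geometry behind the separability threshold of Aubrun, Szarek and Ye \cite{ASY}. It leaves open the case of two equal states. Nechita and Park \cite[Theorem 6.5]{NP} later allowed arbitrary correlations in a different model, that of random diagonal orthogonal covariant channels.

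In this article we prove the theorem of \cite{CYZ} by writing down a separable decomposition. Up to a scalar, the swapped state is
\[
\sum_{i,j=1}^d A_{ij}\otimes B_{ij},
\]
where $A_{ij}$ and $B_{ij}$ are the blocks of the two inputs. Each of the $d$ diagonal terms is close to the identity. Each of the $d(d-1)/2$ pairs of off-diagonal terms becomes separable once we add about $4\sqrt2\,d/s$ times the identity. The diagonal can supply this amount when $s/d^2$ stays above $2\sqrt2$, which is smaller than the PPT threshold $4$.

Apart from linear algebra, this argument uses only textbook norm estimates for one Gaussian matrix. Aubrun's PPT threshold \cite{A} serves, as in \cite{CYZ}, to translate the hypothesis into a bound on $s$. The estimates concern each input separately, so independence is not needed.

Several ideas come from earlier work. Lemma \ref{lem:pair} is a variant of a result of Gurvits and Barnum \cite[Proposition 1]{GB}, which is the case $B=|1\rangle\langle2|$; the reduction to unitary matrices also appears in their paper. Splitting a matrix into pieces indexed by pairs is the usual proof that diagonal dominance implies positivity, and related splittings were applied to the PPT square conjecture in \cite{SN}. An explicit separable decomposition for a different random matrix model was given in \cite[Section 5]{CHN}. The numerical radius of a Gaussian matrix was determined in \cite{CGLZ}.

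Section 2 contains the separability criterion and the Gaussian facts. Section 3 estimates the blocks of a Wishart matrix and, for independent inputs, reproves the Marchenko--Pastur law of \cite{CYZ}. Section 4 proves the main result, Theorem \ref{thm:main}. That proof rests on Lemmas \ref{lem:pair}--\ref{lem:gauss} and Proposition \ref{prop:blocks}, and does not use Sections \ref{sec:mom} and \ref{sec:as}.

\section{Preliminaries}

We write $\|B\|$ for the operator norm of a matrix, $\tr$ for the normalized trace, and $\re B=(B+B^*)/2$. The \emph{numerical radius}
\[
w(B)=\max_{\|x\|=1}|\langle x,Bx\rangle|
\]
is a norm, and $\|\re(zB)\|\le w(B)\le\|B\|$ whenever $|z|=1$. The positive constants $C,\delta$ may change from one statement to the next.

\subsection{Some facts on separable matrices}

A matrix on $\CC^d\otimes\CC^d$ is \emph{separable} if it is a sum of matrices $P\otimes Q$ with $P,Q\ge0$.

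\begin{lemma}\label{lem:pair}
If $A,B\in M_d(\CC)$ and $\|A\|\,w(B)\le b$, then $2bI+A\otimes B+A^*\otimes B^*$ is separable.
\end{lemma}

\begin{proof}
The case $A=0$ is trivial. Otherwise, moving a scalar from $A$ to $B$, we may assume that $\|A\|=1$ and $w(B)\le b$. Writing each singular value of $A$ as $(e^{i\theta}+e^{-i\theta})/2$ shows that $A$ is the average of two unitary matrices. So we may assume that $A$ is unitary, with spectral decomposition $\sum_k z_kP_k$. Then
\[
2bI+A\otimes B+A^*\otimes B^*=2\sum_k P_k\otimes\big(bI+\re(z_kB)\big),
\]
and all the factors on the right are positive.
\end{proof}

\begin{lemma}\label{lem:dom}
Let $(A_{ij})_{i,j=1}^m$ and $(B_{ij})_{i,j=1}^m$ be Hermitian block matrices with blocks in $M_d(\CC)$. Suppose that, for some $a,b\ge0$ with $(m-1)b\le a^2$,
\[
A_{ii}\ge aI,\qquad B_{ii}\ge aI,\qquad \|A_{ij}\|\,w(B_{ij})\le b\quad(i<j).
\]
Then $\sum_{i,j}A_{ij}\otimes B_{ij}$ is separable.
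\end{lemma}

\begin{proof}
We have
\begin{align*}
\sum_{i,j}A_{ij}\otimes B_{ij}
={}&\sum_i\big[(A_{ii}-aI)\otimes B_{ii}+aI\otimes(B_{ii}-aI)\big]\\
&+\sum_{i<j}\big[2bI+A_{ij}\otimes B_{ij}+A_{ij}^*\otimes B_{ij}^*\big]\\
&+m\big(a^2-(m-1)b\big)I.
\end{align*}
The first and third lines are separable by hypothesis, and the second by Lemma \ref{lem:pair}.
\end{proof}

\subsection{Gaussian matrices}

A \emph{Ginibre matrix} has independent standard complex Gaussian entries $g$, with $\EE|g|^2=1$. We use two classical facts about a $d\times d$ Ginibre matrix $G$.
\begin{enumerate}
\item[(G1)] As $d\to\infty$, $\|G\|/\sqrt d\to2$ and $\|\re G\|/\sqrt d\to\sqrt2$ in probability \cite[Chapter 5]{BS}. Here $\sqrt2\,\re G$ is a GUE matrix.
\item[(G2)] If a real function $F$ is $1$-Lipschitz for the Hilbert--Schmidt norm, then $F(G)$ exceeds its median by more than $t>0$ with probability at most $e^{-t^2}$ \cite[Chapter 5]{AS}.
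\end{enumerate}

\begin{lemma}\label{lem:gauss}
Let $0<\eta\le1$ and $s\ge d^2$, and let $X$ and $G$ be Ginibre matrices of sizes $d\times s$ and $d\times d$. Each of the inequalities
\[
\|XX^*/s-I\|\le\eta,\qquad \|G\|\le(2+\eta)\sqrt d,\qquad w(G)\le(\sqrt2+\eta)\sqrt d
\]
fails with probability at most $Ce^{-\delta d}$, where $C,\delta$ depend only on $\eta$.
\end{lemma}

\begin{proof}
These estimates are standard; we recall the arguments. For a unit vector $x$, the variable $\|X^*x\|^2/s$ is an average of $s$ independent exponential variables of mean $1$. By Chernoff's bound, it differs from $1$ by more than $\eta/2$ with probability at most $2e^{-s\eta^2/12}$. The unit sphere of $\CC^d$ has a $\frac14$-net $\mathcal N$ with at most $9^{2d}$ points, and $\|H\|\le2\max_{x\in\mathcal N}|\langle x,Hx\rangle|$ for Hermitian $H$. So the first inequality fails with probability at most $2\cdot9^{2d}e^{-d^2\eta^2/12}$.

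For every $k\ge3$, rounding the argument of $\langle x,Gx\rangle$ gives
\[
\cos(\pi/k)\,w(G)\le\max_{z^k=1}\|\re(zG)\|,
\]
and each $zG$ is a Ginibre matrix (compare \cite{CGLZ}). Fix $k$ large. By (G1), for large $d$ the medians of $\|G\|$ and $w(G)$ are at most $(2+\eta/2)\sqrt d$ and $(\sqrt2+\eta/2)\sqrt d$. Both norms are $1$-Lipschitz, so (G2) applies with $t=\eta\sqrt d/2$. Enlarging $C$ covers the remaining values of $d$.
\end{proof}

\section{Entanglement swapping of Wishart matrices}

Let $A=\sum_{i,j}A_{ij}\otimes|i\rangle\langle j|$ and $B=\sum_{i,j}B_{ij}\otimes|i\rangle\langle j|$ be positive matrices on $\CC^d\otimes\CC^m$, where Charlie holds the two copies of $\CC^m$. Let $P_m=\sum_{i,j}|ii\rangle\langle jj|$ be the unnormalized Bell projection on these two copies, and let $\Tr_m$ be the partial trace over both. Since $\Tr[(|i\rangle\langle j|\otimes|k\rangle\langle l|)P_m]$ equals $1$ if $(i,j)=(k,l)$ and $0$ otherwise, entanglement swapping produces
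\begin{equation}\label{eq:swap}
\Tr_m\big[(A\otimes B)P_m\big]=\sum_{i,j=1}^mA_{ij}\otimes B_{ij}.
\end{equation}

A \emph{Wishart matrix} with parameters $(n,s)$ is a matrix $XX^*$, where $X$ is an $n\times s$ Ginibre matrix. When $n=dm$, its blocks are $X_iX_j^*$, where $X_1,\dots,X_m$ are independent $d\times s$ Ginibre matrices.

\subsection{Block estimates in the regime $m=d$, $s\ge d^2$}

\begin{proposition}\label{prop:blocks}
Let $0<\eta\le1$, $m=d$, $s\ge d^2$ and $A_{ij}=X_iX_j^*/s$. With probability at least $1-Ce^{-\delta d}$, where $C,\delta$ depend only on $\eta$, we have for all $j$ and all $i\ne j$
\begin{equation}\label{eq:good}
A_{jj}\ge(1-\eta)I,\qquad
\|A_{ij}\|\le(2+4\eta)\sqrt{\frac ds},\qquad
w(A_{ij})\le(\sqrt2+4\eta)\sqrt{\frac ds}.
\end{equation}
\end{proposition}

\begin{proof}
The $s\times d$ matrix $V_j=X_j^*(X_jX_j^*)^{-1/2}$ is defined almost surely. It is an isometry, and it is independent of $X_i$ for $i\ne j$. Hence $G_{ij}=X_iV_j$ is a $d\times d$ Ginibre matrix, and
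\[
\sqrt s\,A_{ij}=G_{ij}A_{jj}^{1/2}=G_{ij}+G_{ij}\big(A_{jj}^{1/2}-I\big).
\]
By a union bound over at most $2d^2$ events, the inequalities of Lemma \ref{lem:gauss} hold for all $X_j$ and all $G_{ij}$ with the required probability. In that case $\|A_{jj}^{1/2}-I\|\le\|A_{jj}-I\|\le\eta$. So the last term in the display has operator norm, and hence numerical radius, at most $3\eta\sqrt d$. The triangle inequality gives \eqref{eq:good}.
\end{proof}

\subsection{Moment comparison for independent Wishart matrices}\label{sec:mom}

For the rest of this section, $W_1,W_2$ are independent Wishart matrices with parameters $(dm,s)$ and blocks $X_iX_j^*$ and $Y_iY_j^*$. Following \cite{CYZ}, set
\[
W=\frac1m\Tr_m\big[(W_1\otimes W_2)P_m\big]=\frac1m\sum_{i,j=1}^m X_iX_j^*\otimes Y_iY_j^*.
\]
We compare $f_p=\tr[(W/(ds))^p]$ with the ordinary Wishart moments
\[
g_p(n,k)=\tr\big[(XX^*/\sqrt{nk})^p\big],\qquad X\text{ an $n\times k$ Ginibre matrix}.
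\]

\begin{proposition}\label{prop:mom}
For all positive integers $d,m,s,p$,
\begin{gather*}
0\le\EE f_p-\EE g_p(d^2,s^2)\le\frac1m\big(\EE g_p(d,s)\big)^2,\\
\Var f_p\le2\,\EE\big[g_p(d,s)^2\big]\Var g_p(d,s).
\end{gather*}
\end{proposition}

\begin{proof}
Let $\gamma=(1,2,\dots,p)\in S_p$, write $\#\pi$ for the number of cycles of $\pi$, and put $N(\pi)=d^{\#(\gamma\pi)}s^{\#\pi}$. For $i,j\in[m]^p$, Wick's formula gives
\begin{align*}
\EE\Tr\big[X_{i_1}X_{j_1}^*\cdots X_{i_p}X_{j_p}^*\big]
&=\sum_{a\in[d]^p,\ t\in[s]^p}\EE\prod_{r=1}^pX_{i_r}(a_r,t_r)\overline{X_{j_r}(a_{\gamma(r)},t_r)}\\
&=\sum_{\pi\in S_p}N(\pi)\,\mathbf 1_{\{i=j\circ\pi\}}.
\end{align*}
The same holds for the $Y_i$. Multiplying the two formulas and summing over $i,j$, we recover the formula of \cite[Proposition 3.1]{CYZ}:
\begin{equation}\label{eq:wick}
\EE\Tr[W^p]=\sum_{\pi,\sigma\in S_p}N(\pi)N(\sigma)\,m^{\#(\pi^{-1}\sigma)-p}.
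\end{equation}
For a Wishart matrix with parameters $(d,s)$, the expected trace of the $p$-th power is $\sum_\pi N(\pi)$. For parameters $(d^2,s^2)$ it is therefore $\sum_\pi N(\pi)^2$, which is the contribution of $\pi=\sigma$ to \eqref{eq:wick}. The other terms are nonnegative, with sum at most $m^{-1}(\sum_\pi N(\pi))^2$. Dividing by $d^2(ds)^p$ proves the first claim.

The same computation gives $\EE[(\Tr W^p)^2]$ as the right side of \eqref{eq:wick}, with $p$ replaced by $2p$ and $\gamma$ by $\gamma\oplus\gamma$. The terms in which both $\pi$ and $\sigma$ lie in $S_p\times S_p$ add up to $(\EE\Tr W^p)^2$. The variance is the sum of the remaining terms, each of which is nonincreasing in $m$. So it suffices to treat $m=1$. Then $W=X_1X_1^*\otimes Y_1Y_1^*$, and $f_p$ is a product of two independent copies of $g=g_p(d,s)$. Its variance is $(\EE g^2)^2-(\EE g)^4\le2\,\EE[g^2]\Var g$.
\end{proof}

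\subsection{Almost sure convergence in the regime $d,m\to\infty$, $s/d\to c$}\label{sec:as}

Let $\xi_\lambda$ have the Marchenko--Pastur law with parameter $\lambda>0$,
\[
(1-\lambda)_+\,\delta_0+\frac{\sqrt{(4\lambda-(x-1-\lambda)^2)_+}}{2\pi x}\,dx .
\]
For $n\to\infty$ and $k/n\to\lambda$, it is classical that
\begin{equation}\label{eq:MP}
\EE g_p(n,k)\to\EE\big[(\xi_\lambda/\sqrt\lambda)^p\big],\qquad \Var g_p(n,k)=O(n^{-2}).
\end{equation}
The first assertion is the Marchenko--Pastur theorem in moment form \cite[Chapter 3]{BS}. The second follows from it by the Gaussian Poincar\'e inequality, since the gradient of $X\mapsto\Tr[(XX^*)^p]$ has squared norm $4p^2\Tr[(XX^*)^{2p-1}]$.

\begin{theorem}\label{thm:MP}
Let $W_1,W_2$ be independent, and suppose that $m=m(d)\to\infty$ and $s/d\to c\in(0,\infty)$ as $d\to\infty$. Put
\[
Z=\frac W{ds}-\frac sd\,I,\qquad \rho=\frac W{\Tr W}.
\]
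The moments $\tr[Z^p]$ converge, in expectation and almost surely, to those of $(\xi_{c^2}-c^2)/c$. Almost surely, the empirical spectral distributions of $Z$ and of $ds(\rho-I/d^2)$ converge weakly to the law of this variable.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:mom} and \eqref{eq:MP}, $\EE f_p\to\EE[(\xi_{c^2}/c)^p]$ and $\Var f_p=O(d^{-2})$. By Chebyshev's inequality and the Borel--Cantelli lemma, $f_p$ converges almost surely to the same limit. As $s/d\to c$ and the limit law has compact support, the claims about $Z$ follow. Finally,
\[
ds\Big(\rho-\frac I{d^2}\Big)=\frac1\tau\,\frac W{ds}-\frac sd\,I,
\]
where $\tau=(d/s)f_1\to1$ almost surely.
\end{proof}

\begin{remark}
Formula \eqref{eq:wick} gives $\EE\tr[Z^2]=1+2s/(dm)$. If $W$ were a Wishart matrix with parameters $(d^2,s^2)$, the value would be $1$. So the convergence in moments to the standard semicircle law, stated in \cite[Corollary 3.3]{CYZ} for $s/d\to\infty$, requires $s=o(dm)$. This fails in the PPT range, which is one reason to prove separability without a limit law.
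\end{remark}

\section{Application to the PPT square conjecture}

\subsection{Random induced states and the PPT threshold}

From now on $m=d$. A \emph{state} on $\CC^d\otimes\CC^d$ is a positive matrix of trace one. It is \emph{entangled} if it is not separable, and \emph{PPT} if it remains positive when one tensor factor is transposed. A property holds \emph{generically} if its probability tends to $1$ as $d\to\infty$, with $s=s(d)$.

The measure $\mu_{d^2,s}$ is the law of $\Tr_{\CC^s}|\psi\rangle\langle\psi|$ for a uniform unit vector $\psi\in\CC^{d^2}\otimes\CC^s$. Since $\psi$ is a normalized Gaussian vector, $\mu_{d^2,s}$ is also the law of a Wishart matrix with parameters $(d^2,s)$ divided by its trace. Given two states $\rho_1,\rho_2$ with this law, the swapped state is
\begin{equation}\label{eq:rho}
\rho=\frac{\Tr_d[(\rho_1\otimes\rho_2)P_d]}{\Tr[(\rho_1\otimes\rho_2)P_d]}.
\end{equation}
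The denominator is $\Tr[\sigma_1\sigma_2^T]$, where $\sigma_1,\sigma_2$ are Charlie's marginals. These are almost surely positive definite, so $\rho$ is well defined.

\begin{proposition}[{Aubrun \cite[Theorem 4]{A}}]\label{prop:aubrun}
For each $\varepsilon>0$ there are $C,\delta>0$ such that a state with distribution $\mu_{d^2,s}$ is PPT with probability at most $Ce^{-\delta s}$ if $s\le(4-\varepsilon)d^2$, and at least $1-Ce^{-\delta s}$ if $s\ge(4+\varepsilon)d^2$.
\end{proposition}

\subsection{Generic separability of the swapped state}

\begin{theorem}\label{thm:main}
Let $\rho_1,\rho_2$ be random states, each with distribution $\mu_{d^2,s}$ and with any joint distribution, and let $\rho$ be the state \eqref{eq:rho}.
\begin{enumerate}
\item If $s\ge3d^2$, then $\PP(\rho\text{ is entangled})\le Ce^{-\delta d}$, where $C,\delta>0$ are absolute constants.
\item If $\rho_1,\rho_2$ are generically PPT, in particular if they are generically PPT entangled, then this bound holds for all large $d$. Hence $\rho$ is generically separable.
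\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take $\eta=1/200$, and call a state \emph{good} if the blocks of some positive multiple of it satisfy \eqref{eq:good}. By Proposition \ref{prop:blocks} and a union bound, $\rho_1$ and $\rho_2$ are both good with probability at least $1-2Ce^{-\delta d}$. In that case, let $A$ and $B$ be the corresponding multiples, and put
\[
a=1-\eta,\qquad b=(2+4\eta)(\sqrt2+4\eta)\frac ds<2.9\,\frac ds .
\]
Then $(d-1)b<2.9/3<0.99<a^2$. By Lemma \ref{lem:dom}, the matrix $\sum_{i,j}A_{ij}\otimes B_{ij}$ is separable. By \eqref{eq:swap}, it is a positive multiple of $\rho$.

(2) If $d\le s<3d^2$, then $\rho_1$ is PPT with probability at most $Ce^{-\delta d}$, by Proposition \ref{prop:aubrun} with $\varepsilon=1$. If $s<d$, then almost surely $\rho_1$ has smaller rank than its marginals; such a state is distillable \cite{HSTT}, hence not PPT. The hypothesis therefore forces $s\ge3d^2$ for all large $d$, and (1) applies.
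\end{proof}

\begin{remark}
With a smaller $\eta$, the same proof gives (1) for $s\ge\kappa d^2$, for any fixed $\kappa>2\sqrt2$ and with constants depending on $\kappa$.
\end{remark}

\section{Conclusion}

Whenever induced states are generically PPT, including at the threshold $s\sim4d^2$, their off-diagonal blocks are small enough that swapping two of them gives a separable state by diagonal dominance. Since this is a condition on each state alone, Theorem \ref{thm:main} covers the case $\rho_2=\rho_1$ left open in \cite{CYZ}, as well as $\rho_2=\overline{\rho_1}$. No coupling of two such states gives a typical counterexample to the PPT square conjecture for the Bell projection.

We have not located the value of $s$ at which $\rho$ becomes separable. For independent inputs, the Wishart approximation in \cite{CYZ} suggests the order $d^{3/2}$, up to logarithmic factors. The inputs are generically not PPT in that range, and our argument does not reach it.

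\begin{thebibliography}{99}

\bibitem{A} G. Aubrun, \emph{Partial transposition of random states and non-centered semicircular distributions}, Random Matrices Theory Appl. 1 (2012), 1250001; arXiv:1011.0275.

\bibitem{AS} G. Aubrun and S. J. Szarek, \emph{Alice and Bob Meet Banach}, American Mathematical Society, 2017.

\bibitem{ASY} G. Aubrun, S. J. Szarek and D. Ye, \emph{Entanglement thresholds for random induced states}, Comm. Pure Appl. Math. 67 (2014), 129--171.

\bibitem{BS} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.

\bibitem{B} S. B\"auml, \emph{On bound key and the use of bound entanglement}, Diploma thesis, 2010.

\bibitem{CYT} L. Chen, Y. Yang and W.-S. Tang, \emph{Positive-partial-transpose square conjecture for $n=3$}, Phys. Rev. A 99 (2019), 012337.

\bibitem{CMW} M. Christandl, A. M\"uller-Hermes and M. M. Wolf, \emph{When do composed maps become entanglement breaking?}, Ann. Henri Poincar\'e 20 (2019), 2295--2322.

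\bibitem{CGLZ} B. Collins, P. Gawron, A. E. Litvak and K. \.Zyczkowski, \emph{Numerical range for random matrices}, J. Math. Anal. Appl. 418 (2014), 516--533.

\bibitem{CHN} B. Collins, P. Hayden and I. Nechita, \emph{Random and free positive maps with applications to entanglement detection}, arXiv:1505.08042.

\bibitem{CYZ} B. Collins, Z. Yin and P. Zhong, \emph{The PPT square conjecture holds generically for some classes of independent states}, J. Phys. A 51 (2018), 425301; arXiv:1803.00143. Statement numbers refer to the arXiv text.

\bibitem{CF} T. Correia and I. Faisal, \emph{Disproving the PPT$^k$ conjecture for every $k$: no fixed power breaks entanglement for all PPT channels}, arXiv:2612.27195.

\bibitem{GB} L. Gurvits and H. Barnum, \emph{Largest separable balls around the maximally mixed bipartite quantum state}, Phys. Rev. A 66 (2002), 062311.

\bibitem{HHH} M. Horodecki, P. Horodecki and R. Horodecki, \emph{Mixed-state entanglement and distillation: is there a ``bound'' entanglement in nature?}, Phys. Rev. Lett. 80 (1998), 5239--5242.

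\bibitem{HSTT} P. Horodecki, J. A. Smolin, B. M. Terhal and A. V. Thapliyal, \emph{Rank two bipartite bound entangled states do not exist}, Theoret. Comput. Sci. 292 (2003), 589--596.

\bibitem{NP} I. Nechita and S.-J. Park, \emph{Random covariant quantum channels}, arXiv:2403.03667.

\bibitem{O} OpenAI, \emph{Entanglement with zero distillable secret key in local dimension ten}, preprint, September 2026, github.com/openai/math.

\bibitem{SN} S. Singh and I. Nechita, \emph{The PPT$^2$ conjecture holds for all Choi-type maps}, arXiv:2011.03809.

\end{thebibliography}

\end{document}
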